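# Semi-supervised Group DRO: The Optimal Guarantee from a Few Labels

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study group distributionally robust optimization (DRO) when some groups have almost no labels, but each group is served nearly optimally by a predictor trained on some data-rich group. For metric losses, Awasthi, Kale and Pensia (2024) obtain worst-group loss $3\,\mathsf{OPT}+2\Delta$, where $\Delta$ measures the quality of these predictors. Their finite-sample algorithm uses a number of labels per sparse group that is logarithmic in the number of groups.

With labels of the same order and an improper output, we reduce the factor $3$ to $1+\sqrt2$ for the zero-one loss, with any number of classes, and for the absolute loss. No label budget independent of the hypothesis class gives a smaller factor. More generally, for every continuous loss on compact spaces, we determine the optimal guarantee as the value of an extremal problem about two independent predictors of one label. Neither symmetry nor a triangle inequality is required. For binary classification, our algorithm is oracle-efficient and has the same sample complexity as the earlier one.

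**Keywords:** semi-supervised, group DRO, improper learning, optimal approximation factor

## 1. Introduction

A model that serves many populations is often judged by the one it serves worst. Group DRO (Sagawa et al., 2020) and min-max fairness (Diana et al., 2021) formalize this by minimizing the largest expected loss over $k$ given distributions. Standard methods need enough labels in every group to learn the hypothesis class there, which is unrealistic when the groups are numerous.

Awasthi, Kale and Pensia (2024), henceforth AKP, proposed a semi-supervised model for this situation. Each label-poor (*sparse*) group has a *teacher*: a predictor trained on a label-rich (*dense*) group whose excess loss on the sparse group is at most $\Delta$. Let $L^*$ be the largest best-in-class loss of a group, and let $\mathsf{OPT_L}$ and $\mathsf{OPT_R}$ be the optimal worst-group loss and regret. For symmetric losses obeying the triangle inequality, their main theorem (AKP, Theorem 2) shows that fitting the teachers' pseudo-labels gives

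$$\max_g\mathsf{Loss}\le \mathsf{OPT_L}+2L^*+2\Delta\le 3\,\mathsf{OPT_L}+2\Delta,\qquad \max_g\mathsf{Regret}\le \mathsf{OPT_R}+2L^*+2\Delta. \tag{1}$$

The term $2L^*$ is necessary for proper learners that see no sparse labels. However, the finite-sample algorithm of AKP already takes $O(\log(k/\delta)/\epsilon^2)$ labels per group in order to choose the teachers.[^1] We determine how far such labels can improve (1). Our contributions are the following.

1. We associate a function $\Phi_\ell$ with each loss $\ell$. With logarithmically many labels per group, our algorithm approaches worst-group loss $\Phi_\ell(\mathsf{OPT_L},L^*+\Delta)$. For a label budget independent of the class, no better bound in these two parameters is possible (Theorems 4 and 6).

2. For the zero-one and absolute losses, we show that $\Phi_\ell$ is at most
$$\Psi(a,b):=\frac{a+b+\sqrt{a^2+6ab+b^2}}{2}, \tag{2}$$
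with equality whenever $\Psi\le 1/2$. The factor $3$ in (1) becomes $1+\sqrt2$, and the term $2L^*$ in the regret becomes $\sqrt2L^*$. Both are optimal (Theorems 7 and 9).

3. We show that both departures from the idealized setting of AKP are needed. The factor $3$ is optimal for all learners with $o(\log k)$ labels per group. It is also optimal for mixtures of hypotheses with any class-independent number of labels (Theorem 8).

4. We give finite-sample algorithms, including an oracle-efficient one for binary classification (Theorems 11 and 12).

The table lists the resulting worst-group losses, using $L^*\le\mathsf{OPT_L}$ and omitting $O(\epsilon)$ terms.

| Loss | AKP | This work |
|---|---|---|
| Zero-one or absolute | $3\,\mathsf{OPT_L}+2\Delta$ | $(1+\sqrt2)\,\mathsf{OPT_L}+1.21\Delta$ |
| Any bounded metric | $3\,\mathsf{OPT_L}+2\Delta$ | $3\,\mathsf{OPT_L}+\Delta$ |
| Squared, arbitrary class | $10\,\mathsf{OPT_L}+6\Delta$ | $2\,\mathsf{OPT_L}+\Delta$ |
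| Bounded logarithmic | not covered | $2\,\mathsf{OPT_L}+\Delta$ |

The first contribution also answers, for continuous losses on compact spaces, the question of AKP about losses without symmetry or a triangle inequality.

[^1]: Theorem 11 of AKP is printed with coefficient $1$ on $\Delta$, and with coefficient $1$ on $L^*$ in the regret. Our Theorem 7 rules out both: take $L^*=0$ and $\mathsf{OPT_L}=\Delta$ for the first, and $\Delta=0$ and small $\mathsf{OPT_R}$ for the second. Their argument yields (1) up to sampling terms, and we compare with that form.

### 1.1. Related Work

With plentiful labels, group DRO is the multi-distribution learning problem (Blum et al., 2017; Haghtalab et al., 2022; Zhang et al., 2024). Our outer loop, which runs multiplicative weights on stochastic estimates of the group losses, is standard in that literature; see also Zhang et al. (2023).

To our knowledge, (1) is the best previous bound in the model of AKP for general classes. The nearest later work is by Wegel et al. (2025). They assume that the Bayes predictor of each task lies in a known class, and they show that pseudo-labeling then recovers optimal trade-offs for Bregman losses. For the zero-one loss, they show that optimal trade-offs require a number of labels that grows with the VC dimension. Our teachers need not approximate the Bayes predictors.

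Weighting source predictors by their densities at the test point is due to Mansour et al. (2008, 2009); see also Hoffman et al. (2018). Our idealized algorithm uses the same weights, but passes them through a loss-dependent rule that is in general nonlinear.

Improper or randomized outputs are known to improve optimal constants in density estimation (Bousquet et al., 2019) and in learning with adversarial noise (Cesa-Bianchi et al., 1999; Blanc, 2026). Section 5 borrows from the latter line of work. Blanc linearizes the error pointwise, applies a link function to a mixture of hypotheses, and finds the mixture by Frank–Wolfe steps. Klivans et al. (2026) produce such mixtures by no-regret learning. Those papers recover a target concept from a corrupted sample. What is new here is the characterization by $\Phi_\ell$, its evaluation, and the matching lower bounds.

### 1.2. Notation

Features lie in $\mathcal X$, labels in $\mathcal Y$ and predictions in $\mathcal Z$. We take $\mathcal Y$ and $\mathcal Z$ to be compact metric spaces, such as finite sets, and $\ell:\mathcal Z\times\mathcal Y\to[0,1]$ to be continuous. Let $\ell_{\min}$ be its minimum. For a distribution $q$ on $\mathcal Z$, put $\ell(q,y)=\mathbf E_{z\sim q}\,\ell(z,y)$.

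The set $\mathcal G$ contains $k$ groups, and group $g$ has distribution $P_g$ on $\mathcal X\times\mathcal Y$. The hypothesis class is $\mathcal F\subseteq\mathcal Z^{\mathcal X}$. A *randomized predictor* $h$ maps each $x$ to a distribution on $\mathcal Z$, and
$$\mathsf{Loss}(h,P_g)=\mathbf E_{(x,y)\sim P_g}\,\ell(h(x),y).$$
We write $\mathsf{Loss}(h,S)$ for the average over a sample $S$, and $u_+=\max(u,0)$.

### 1.3. Metrics of Interest

Let $L_g^*=\inf_{f\in\mathcal F}\mathsf{Loss}(f,P_g)$ and $L^*=\max_gL_g^*$. Following Agarwal and Zhang (2022), set $\mathsf{Regret}(h,P_g)=\mathsf{Loss}(h,P_g)-L_g^*$. The two benchmarks are
$$\mathsf{OPT_L}=\inf_{f\in\mathcal F}\max_g\mathsf{Loss}(f,P_g),\qquad \mathsf{OPT_R}=\inf_{f\in\mathcal F}\max_g\mathsf{Regret}(f,P_g).$$

### 1.4. Failure of Standard Combining Rules

The obvious improper predictors take a majority vote of the teachers or follow a random teacher. Each can lose a factor of $3$, even on a fixed mixture of the groups.

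**Example 1** *Consider binary labels. At a point $x$, let $\alpha$ be the conditional probability that the group's teacher predicts $1$, and let $\eta$ be the conditional probability of label $1$. The best prediction has error $\min(\eta,1-\eta)$. Suppose that the teachers have error $|\eta-\alpha|$.*

- **Majority vote.** Mix equally the points $(\alpha,\eta)=(\frac12,\frac12)$ and $(\frac12,1)$, and break ties toward $0$. The best predictor and the teachers each have error $1/4$. The vote has error $3/4$.
- **Random teacher.** Mix the points $(\alpha,\alpha)$ and $(0,1)$ in proportion $1:\alpha$, with $\alpha$ small. The best predictor and the teachers have equal error. Following a random teacher multiplies it by $3-2\alpha$.

The two rules fail at different values of $\alpha$, which leaves room for a rule between them.

## 2. Structural Assumptions

We use the similarity assumption of AKP in the following form.

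**Assumption 1 (Teachers)** *The learner holds a set $\mathcal T\subseteq\mathcal F$ of at most $k$ predictors, independent of its remaining data. For each group $g$, some $t\in\mathcal T$ has $\mathsf{Regret}(t,P_g)\le\Delta$.*

Assumption 1 of AKP gives this with $\mathcal T$ the set of optimal predictors of the dense groups. The learner need not know $\Delta$, or which teacher suits which group.

The next definition takes the place of the triangle inequality. For a random label $Y$, let $H(Y)=\min_z\mathbf E\,\ell(z,Y)$.

**Definition 1** *A finitely supported random triple $(F,T,Y)\in\mathcal Z\times\mathcal Z\times\mathcal Y$ is* decoupled *if $F$ and $T$ are independent. For $a,b\ge\ell_{\min}$, let*
$$\Phi_\ell(a,b)=\sup\Big\{\sum_w\pi_wH(Y_w)\ :\ \sum_w\pi_w\mathbf E\,\ell(F_w,Y_w)\le a,\ \ \sum_w\pi_w\mathbf E\,\ell(T_w,Y_w)\le b\Big\},$$
*where the supremum is over finite families of decoupled triples and probability vectors $\pi$.*

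*For $c=(c_0,c_1,c_2)$ with $c_1,c_2\ge0$, write $c(a,b)=c_0+c_1a+c_2b$. Call $c$* valid *if every decoupled triple satisfies*
$$H(Y)\le c\big(\mathbf E\,\ell(F,Y),\ \mathbf E\,\ell(T,Y)\big).$$

Here $F$ stands for the prediction of the unknown min-max hypothesis at a test point, and $T$ for the prediction of the teacher of the unknown test group. These two sources of uncertainty can be made independent. Thus $\Phi_\ell$ measures how unpredictable a label can be when two independent variables both predict it well.

**Lemma 2** *Every valid $c$ satisfies $\Phi_\ell(a,b)\le c(a,b)$. If $a,b\ge\ell_{\min}+\epsilon$ with $\epsilon>0$, then equality holds for some valid $c$ with $c_1,c_2\le1/\epsilon$.*

**Lemma 3 (Combining rules)** *A vector $c$ is valid if and only if, for each finitely supported distribution $v$ on $\mathcal Z$, there is a distribution $\varphi_c(v)$ on $\mathcal Z$ such that*
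$$\mathbf E_{z\sim v}\max_{y}\big[\ell(\varphi_c(v),y)-c_1\ell(z,y)-c_2\ell(z',y)\big]\le c_0\qquad\text{for all }z'\in\mathcal Z. \tag{3}$$

Both lemmas are proved in Appendix A. Exchanging $F$ and $T$ shows that $\bar c=(c_0,c_2,c_1)$ is valid whenever $c$ is. We will use $\varphi_{\bar c}$ to combine teachers, and $\varphi_c$ to combine hypotheses.

## 3. Algorithm in the Idealized Setting

We first suppose that unlabeled data is unlimited. Section 5 removes this supposition.

**Setting 1 (Idealized Setting)** *The learner knows the marginal of each $P_g$ on $\mathcal X$, and has $3m$ independent labeled examples from each group.*

Let $\rho_g$ be the density of the $g$-th marginal with respect to the sum of the marginals. Given weights $\lambda$ on the groups and a valid $c$, define the *response*
$$h(x)=\varphi_{\bar c}\big(v_\lambda(x)\big),\qquad v_\lambda(x)=\frac{\sum_g\lambda_g\rho_g(x)\,\delta_{t_g(x)}}{\sum_g\lambda_g\rho_g(x)}, \tag{4}$$
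where $t_g$ is the teacher of $g$ and $\delta_z$ is the point mass at $z$. The response controls the $\lambda$-weighted loss without reading any label. Labels are needed only to choose the teachers, the weights and $c$, so their number does not depend on $\mathcal F$.

**Algorithm 1** Group DRO from a few labels

*Require:* teachers $\mathcal T$, a finite set $\mathcal C$ of valid vectors, and a mode (loss or regret).

1. Split the labeled data of each group into batches $S_g^1,S_g^2,S_g^3$ of size $m$.
2. Let $t_g$ minimize $\mathsf{Loss}(t,S_g^1)$ over $\mathcal T$. Set $o_g=0$ in loss mode and $o_g=\mathsf{Loss}(t_g,S_g^1)$ in regret mode.
3. For each $c\in\mathcal C$, start from uniform weights $\lambda^1$ and repeat for $j=1,\dots,m$:
   - Compute the response $h_j$ to $\lambda^j$ and $c$.
   - For each $g$, read the $j$-th example $(x,y)$ of $S_g^2$ and set $\gamma_g^j=\ell(h_j(x),y)-o_g$.
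   - Set $\lambda_g^{j+1}\propto\lambda_g^j\exp\big(\gamma_g^j\sqrt{2\ln k/m}\big)$.

   Let $h^c$ be the uniform mixture of $h_1,\dots,h_m$.
4. Return the $\widehat h\in\{h^c:c\in\mathcal C\}$ that minimizes $\max_g\big(\mathsf{Loss}(h^c,S_g^3)-o_g\big)$.

## 4. Generalization Analysis

Our main theorem holds for every class $\mathcal F$. It is proved in Appendix B.1.

**Theorem 4 (Idealized Setting and General Loss)** *Suppose that Assumption 1 holds in Setting 1. Let $\epsilon,\delta\in(0,1/2)$ and $m\ge C\log(k|\mathcal C|/\delta)/\epsilon^2$, where $C$ is an absolute constant. With probability at least $1-\delta$, Algorithm 1 satisfies, in loss mode and regret mode respectively,*
$$\max_g\mathsf{Loss}(\widehat h,P_g)\le\min_{c\in\mathcal C}\,c(\mathsf{OPT_L},\,L^*+\Delta+\epsilon)+\epsilon, \tag{5}$$
$$\max_g\mathsf{Regret}(\widehat h,P_g)\le\min_{c\in\mathcal C:\,c_2\ge1}c(\mathsf{OPT_R}+L^*,\,L^*+\Delta+\epsilon)-L^*+\epsilon. \tag{6}$$
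*Moreover, there is a set $\mathcal C$ of size $O(1/\epsilon^2)$, depending only on $\ell$ and $\epsilon$, for which (5) implies*
$$\max_g\mathsf{Loss}(\widehat h,P_g)\le\Phi_\ell(\mathsf{OPT_L}+\epsilon,\ L^*+\Delta+2\epsilon)+\epsilon. \tag{7}$$

**Remark 5** *The two modes may return different predictors, whereas one predictor satisfies both parts of (1). If $\mathcal Z$ is convex and $\ell$ is convex in the prediction, then $\widehat h(x)$ can be replaced by its mean. The output is therefore deterministic for the absolute, squared and logarithmic losses. For the zero-one loss it is randomized.*

### 4.1. Lower Bounds

An *$m$-label learner* knows $\mathcal F$, all marginals, the distributions of the dense groups, and the correct teacher of every sparse group. It receives $m$ labeled examples per sparse group and may output any randomized predictor. In all our constructions, each teacher is the unique optimal predictor of a dense group, as in AKP. Expectations are over the sample and the learner's randomness.

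We first show that (7) is optimal. Note that $\Phi_\ell$ is concave, and hence continuous in the interior of its domain.

**Theorem 6** *Suppose that some label $y^\circ$ has $\min_z\ell(z,y^\circ)=0<\max_z\ell(z,y^\circ)$. For all $a,b,\eta>0$ there is a $k$ with the following property. For every $m$, there is a finite class on which every $m$-label learner has a $k$-group instance with $\mathsf{OPT_L}\le a$, $L^*+\Delta\le b$ and*
$$\mathbf E\max_g\mathsf{Loss}(\widehat h,P_g)\ge\Phi_\ell(a,b)-\eta.$$

For classification, four groups suffice, and the three parameters can be prescribed separately.

**Theorem 7** *Let $\ell$ be the zero-one or absolute loss. Let $a>L\ge0$ and $\Delta\ge0$ satisfy $\Psi(a,L+\Delta)\le1/2$. For all $m$ and $\eta>0$, there is a binary class of finite VC dimension on which every $m$-label learner has a four-group instance with parameter $\Delta$, $L^*=L$, $\mathsf{OPT_L}=a$, $\mathsf{OPT_R}=a-L$ and*
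$$\mathbf E\max_g\mathsf{Loss}(\widehat h,P_g)\ge\Psi(a,L+\Delta)-\eta,\qquad \mathbf E\max_g\mathsf{Regret}(\widehat h,P_g)\ge\Psi(a,L+\Delta)-L-\eta.$$

Taking $\Delta=0$ and $a\downarrow L$ gives the constants $1+\sqrt2$ and $\sqrt2$. The last lower bound shows what any improvement on (1) must use.

**Theorem 8** *Consider binary classification with $\Delta=0$.*

*(i) Let $N\ge6$ and $m\ge0$ be integers. Every $m$-label learner has an instance with $k=N^{m+3}+N$ groups, $\mathsf{OPT_L}\le\frac16+\frac1N$, and expected worst-group loss at least $\frac12-\frac1N$.*

*(ii) For all $m$ and $\eta>0$, there is a class $\mathcal F$ on which every $m$-label learner that outputs a mixture of members of $\mathcal F$ has a three-group instance with $\mathsf{OPT_L}>0$ and expected worst-group loss at least $(3-\eta)\mathsf{OPT_L}$.*

The proofs are in Appendices B.2–B.4.

### 4.2. Zero-One, Metric, Square and Logarithmic Losses

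For $p\in[0,1/2]$, define
$$c^{(p)}=\Big(0,\ \frac{1}{1-2p^2},\ \frac{2(1-p)^2}{1-2p^2}\Big).$$
Then $c^{(0)}=(0,1,2)$ reproduces (1). At $p^*=1-1/\sqrt2$, both slopes equal $(1+\sqrt2)/2$.

**Theorem 9**

*(i) For the zero-one loss on any finite set of at least two classes, and for the absolute loss on $[0,1]$, every $c^{(p)}$ is valid. For all $a,b\ge0$, some $p$ has $c^{(p)}(a,b)=\Psi(a,b)$. Thus $\Phi_\ell\le\Psi$, and equality holds wherever $\Psi\le1/2$.*

*(ii) For a symmetric loss obeying the triangle inequality, $(0,1,2)$ and $(0,2,1)$ are valid. Thus $\Phi_\ell(a,b)\le a+b+\min(a,b)$. If $a,b>0$ and $a+b\le1/2$, finite metrics come arbitrarily close to this bound.*

*(iii) The vector $(0,1,1)$ is valid for the squared loss on $[0,1]$. It is also valid for the logarithmic loss on finitely many classes, with predicted probabilities bounded away from zero and the loss scaled into $[0,1]$. For the squared loss, $\Phi_\ell(a,b)=a+b$ whenever $\sqrt a+\sqrt b\le1/2$.*

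The proof is in Appendix B.5. Since $c^{(p)}$ is Lipschitz in $p$, Theorem 4 gives the following.

**Corollary 10** *For the zero-one or absolute loss, take $\mathcal C=\{c^{(0)},c^{(p^*)}\}$. With $O(\log(k/\delta)/\epsilon^2)$ labels per group and probability at least $1-\delta$, the two modes of Algorithm 1 satisfy the respective bounds in (1) up to $O(\epsilon)$, and also*
$$\max_g\mathsf{Loss}(\widehat h,P_g)\le\tfrac{1+\sqrt2}{2}\,(\mathsf{OPT_L}+L^*+\Delta)+O(\epsilon),$$
$$\max_g\mathsf{Regret}(\widehat h,P_g)\le\tfrac{1+\sqrt2}{2}\,(\mathsf{OPT_R}+\Delta)+\sqrt2\,L^*+O(\epsilon).$$
*If $p$ instead ranges over the multiples of $\epsilon$ in $[0,\frac12-\epsilon]$, then $O(\log(k/(\epsilon\delta))/\epsilon^2)$ labels give loss $\Psi(\mathsf{OPT_L},L^*+\Delta)+O(\epsilon)$ and regret $\Psi(\mathsf{OPT_R}+L^*,L^*+\Delta)-L^*+O(\epsilon)$. These match Theorem 7.*

The other rows of the table follow from (5) with a single vector $c$. For the squared loss, our bounds concern arbitrary classes. For convex classes, the regret bound in Theorem 6 of AKP can be smaller.

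## 5. Finite Sample Analysis and Oracle Efficiency

The response (4) uses density ratios, which a finite sample need not reveal. We avoid them through the symmetry of Definition 1: we combine the predictions of a distribution over hypotheses, and use the teachers to train that distribution.

### 5.1. Notations and Setup

The learner now has independent unlabeled samples in place of the marginals. The teachers can also come from finite data. Spend half of each group's labels on its empirical risk minimizer (ERM), and suppose that this half-sample estimates all losses in $\mathcal F$ within $\gamma_g$. As in Assumption 4 of AKP, let $\Delta_g(g',\gamma)$ bound the regret on $g$ of every hypothesis with regret at most $\gamma$ on $g'$. The $k$ minimizers then satisfy Assumption 1 with
$$\Delta=\max_g\,\min\Big(2\gamma_g,\ \min_{g'\ne g}\Delta_g(g',2\gamma_{g'})\Big).$$
No prior division into dense and sparse groups is needed.

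Call a finite set $\mathcal F_0\subseteq\mathcal F$ a *$\xi$-cover* if each $f\in\mathcal F$ has an $f'\in\mathcal F_0$ with $\mathsf{Loss}(f',P_g)\le\mathsf{Loss}(f,P_g)+\xi$ for all $g$. A finite class covers itself, and a sufficiently fine uniform net is a cover.

### 5.2. Responses from Unlabeled Samples

**Theorem 11** *Let $B=\max_{c\in\mathcal C}(1+c_1+c_2)$, and suppose that the learner holds an $\epsilon/(7B)$-cover $\mathcal F_0$. There is a response with which Algorithm 1 satisfies all conclusions of Theorem 4 without knowing the marginals. It uses*
$$O\big(m+B^2\log(|\mathcal F_0||\mathcal C|/\delta)/\epsilon^2\big)$$
*unlabeled examples per group.*

For the vectors of Theorem 9, $B=O(1)$. This response enumerates $\mathcal F_0$. For binary labels, a weighted ERM oracle suffices, and no cover is needed.

**Theorem 12** *Consider binary classification with a class of VC dimension $d$, under Assumption 1. The first part of Corollary 10 can be achieved with*

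- *$O(\log(k/\delta)/\epsilon^2)$ labeled examples per group,*
- *$O((d+\log(k/\delta))/\epsilon^2)$ unlabeled examples per group, and*
- *$O(\log(k/\delta)/\epsilon^4)$ calls to a weighted ERM oracle, with polynomial additional time.*

*The second part can be achieved with its stated number of labels, and with the other resources multiplied by $\mathrm{poly}(1/\epsilon)$.*

Up to constants, the sample sizes in the list are no larger than those in Theorem 11 of AKP. Both theorems are proved in Appendix C.

## 6. Conclusion and Future Work

When sparse groups have a label budget independent of the hypothesis class, the best worst-group loss is given by $\Phi_\ell$. For classification, the optimal factor is $3$ with $o(\log k)$ labels per group. It comes arbitrarily close to $1+\sqrt2$ with $O(\log k)$ labels, and no class-independent budget lowers it further. We leave open the optimal factor for deterministic classifiers, oracle-efficient algorithms for general losses, and a characterization of the optimal regret beyond the zero-one and absolute losses.

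## Appendix A. Proofs from Section 2

**Proof of Lemma 2.** The first claim follows by averaging the defining inequality over $w$.

The function $\Phi_\ell$ is nondecreasing and takes values in $[0,1]$. It is concave because two families of triples can be mixed. It therefore has a supporting plane $c$ at the interior point $(a,b)$, with $c_1,c_2\ge0$. From $0\le\Phi_\ell(a-\epsilon,b)\le\Phi_\ell(a,b)-c_1\epsilon$ we get $c_1\le1/\epsilon$, and likewise $c_2\le 1/\epsilon$. A decoupled triple with expected losses $a',b'$ has $H(Y)\le\Phi_\ell(a',b')\le c(a',b')$, so $c$ is valid. ∎

**Proof of Lemma 3.** Suppose that (3) holds. Given a decoupled triple, let $v$ be the law of $F$. Conditionally on $T=z'$, the law of $F$ is still $v$. Hence
$$\mathbf E\big[\ell(\varphi_c(v),Y)-c_1\ell(F,Y)-c_2\ell(T,Y)\big]\le c_0.$$
The first term has expectation at least $H(Y)$, so $c$ is valid.

Conversely, let $c$ be valid and fix $v$. Consider the game in which the minimizer picks $\hat z\in\mathcal Z$, and the maximizer picks $z'\in\mathcal Z$ together with a label $y_z$ for each $z$ in the support of $v$. The payoff is
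$$\sum_zv(z)\big[\ell(\hat z,y_z)-c_1\ell(z,y_z)-c_2\ell(z',y_z)\big].$$
A zero-sum game with continuous payoff on compact metric spaces has a value and optimal mixed strategies (Glicksberg, 1952). By uniform continuity, the maximizer can approach the value with finitely supported strategies.

Draw $(z',(y_z)_z)$ from such a strategy, and draw $F\sim v$ independently. The triple $(F,z',y_F)$ is decoupled, so some $\hat z$ has expected payoff at most $c_0$. The value is therefore at most $c_0$, and an optimal mixed strategy of the minimizer satisfies (3). ∎

The rule just constructed minimizes, over a compact set, a function that is jointly continuous in the strategy and in the atoms and weights of $v$. It can therefore be selected measurably.

## Appendix B. Proofs from Section 4

We use the following bound for exponential weights (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). With $K$ experts, $n$ rounds, gains in an interval of length $B$ and rate $B^{-1}\sqrt{8\ln K/n}$, the average gain of every expert exceeds that of the algorithm by at most $B\sqrt{\ln K/(2n)}$. This holds for every sequence of gains.

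### B.1. Proof of Theorem 4

Put $\xi=\epsilon/7$ and $r_g=\mathsf{Loss}(t_g,P_g)$. We need only two properties of the responses. First, $h_j$ does not depend on the batches $S_g^3$, or on examples $j,\dots,m$ of the batches $S_g^2$. Second, for each $c\in\mathcal C$,
$$\frac1m\sum_{j=1}^m\sum_g\lambda_g^j\Big[\mathsf{Loss}(h_j,P_g)-c\big(\mathsf{Loss}(f,P_g),r_g\big)\Big]\le2\xi\qquad\text{for all }f\in\mathcal F. \tag{8}$$

**The response (4).** The first property is clear. For the second, draw $g\sim\lambda$ and $(x,y)\sim P_g$. Given $x$, the prediction $t_g(x)$ has law $v_\lambda(x)$, while $f(x)$ is fixed. Applying (3) for $\bar c$, with $z=t_g(x)$ and $z'=f(x)$, gives
$$\mathbf E\big[\ell(h(x),y)-c_2\ell(t_g(x),y)-c_1\ell(f(x),y)\ \big|\ x\big]\le c_0.$$
Averaging over $x$ shows that each round contributes a nonpositive amount to (8).

Each of the next three steps fails with probability at most $\delta/4$ when $C$ is large enough. The remaining $\delta/4$ is reserved for (8) in Appendix C.

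**Teachers.** By Hoeffding's inequality, the at most $k^2$ empirical losses in Step 2 are all accurate to $\xi$. Hence
$$r_g\le L_g^*+\Delta+2\xi\le b:=L^*+\Delta+2\xi.$$
In regret mode we also have $|o_g-r_g|\le\xi$.

**Weights.** Let $M(h)=\max_g(\mathsf{Loss}(h,P_g)-o_g)$ and fix $c$. The gains lie in $[-1,1]$, so
$$\max_g\frac1m\sum_j\gamma_g^j\le\frac1m\sum_j\sum_g\lambda_g^j\gamma_g^j+\sqrt{2\ln k/m}.$$
Given everything that precedes the reading of the $j$-th examples, $\gamma_g^j$ has mean $\mathsf{Loss}(h_j,P_g)-o_g$. Apply Azuma's inequality to the $k$ sums on the left and the sum on the right, for every $c$. This gives
$$M(h^c)\le\frac1m\sum_j\sum_g\lambda_g^j\big(\mathsf{Loss}(h_j,P_g)-o_g\big)+\xi.$$

**Selection.** The third batches are independent of the candidates, so Hoeffding's inequality gives $M(\widehat h)\le\min_cM(h^c)+2\xi$. Together with (8), for all $c\in\mathcal C$ and $f\in\mathcal F$,
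$$M(\widehat h)\le\max_g\Big[c\big(\mathsf{Loss}(f,P_g),r_g\big)-o_g\Big]+5\xi. \tag{9}$$

In loss mode, $o_g=0$ and $r_g\le b$. Taking the infimum over $f$ proves (5).

In regret mode, let $R_f=\max_g\mathsf{Regret}(f,P_g)$. If $c_2\ge1$, the bracket in (9) is at most
$$c_0+c_1(R_f+L^*)+(c_2-1)r_g+\xi\le c(R_f+L^*,b)-b+\xi.$$
Also,
$$\mathsf{Regret}(\widehat h,P_g)\le M(\widehat h)+o_g-L_g^*\le M(\widehat h)+b-L^*+\xi.$$
Combining these bounds and taking the infimum over $f$ proves (6).

For (7), we may assume $\Delta\le1$. Let $\mathcal C$ consist of the vectors given by Lemma 2 at the points $(\ell_{\min}+i\epsilon,\ell_{\min}+j\epsilon)$, for $1\le i,j\le\lceil3/\epsilon\rceil$. One of these points exceeds $(\mathsf{OPT_L},L^*+\Delta+\epsilon)$ by between $0$ and $\epsilon$ in each coordinate. Now (7) follows from (5) and monotonicity. ∎

### B.2. Proof of Theorem 6

**Attaching dense groups.** We first describe a step that is also used in later constructions. Choose $z^\circ,z^\bullet$ with $\ell(z^\circ,y^\circ)=0<\ell(z^\bullet,y^\circ)$, and let $\kappa\in(0,1]$. Add a point $x^\circ$ at which all hypotheses predict $z^\circ$. For each teacher $t$, add a point $x_t$ at which $t$ predicts $z^\circ$ and all other hypotheses predict $z^\bullet$. All new points have label $y^\circ$.

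The dense group of $t$ puts mass $\kappa$ on $x_t$ and the rest on $x^\circ$. Its unique optimal predictor is $t$, with loss zero, and every hypothesis has loss at most $\kappa$ on it.

**The sparse groups.** Assume $\eta<1$ and put $\theta=1-\eta/5$. Concavity gives $\Phi_\ell(\theta a,\theta b)\ge\theta\,\Phi_\ell(a,b)$. So there is a family $(\pi_w,F_w,T_w,Y_w)$ with average losses at most $\theta a$ and $\theta b$, and with
$$\sum_w\pi_wH(Y_w)\ge\Phi_\ell(a,b)-2\eta/5.$$
Let $J$ bound the support sizes of the $T_w$, and choose $k_0$ with $\sqrt{J/k_0}\le\eta/5$.

There are $k_0$ sparse groups, all with the same marginal. A point is $x=(w,i,\tau)$, where $w\sim\pi$, the index $i$ is uniform on $[n]$, and $\tau_1,\dots,\tau_{k_0}$ are independent copies of $T_w$. The teachers are $t_g(x)=\tau_g$.

The instance is determined by a hidden table $\omega$ with independent entries $\omega(w,i)\sim F_w$. In group $g$, the label at $x$ has the law of $Y_w$ given $F_w=\omega(w,i)$ and $T_w=\tau_g$. The class consists of the teachers and the functions $f_{\omega'}(x)=\omega'(w,i)$, for all possible tables $\omega'$. Attach dense groups with $\kappa=\min(a,1)$, so that $k=2k_0$.

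**The parameters.** For each $\omega$, the instance is symmetric in the sparse groups. They therefore share one best-in-class loss, which equals $L^*$, and one teacher loss $r$. Assumption 1 holds with $L^*+\Delta=r$.

Since $F_w$ and $T_w$ are independent, $\mathsf{Loss}(f_\omega,P_g)$ and $r$ have means at most $\theta a$ and $\theta b$ over the choice of $\omega$. Each is a sum over $(w,i)$ of independent terms in $[0,\pi_w/n]$, and so has variance at most $1/n$. For large $n$, both $\mathsf{OPT_L}\le a$ and $r\le b$ hold with probability at least $1-\eta/5$.

**The learner's loss.** Condition on the labeled data and the output $\widehat h$. The cells $(w,i)$ that contain a labeled example have total mass at most $k_0m/n$. In every other cell, $\omega(w,i)$ still has the law of $F_w$. At a point $x$ of such a cell, the expected loss averaged over the sparse groups is
$$\frac1{k_0}\sum_g\mathbf E\big[\ell(\widehat h(x),Y_w)\mid T_w=\tau_g\big]\ge H(Y_w)-d_{\mathrm{TV}}(\hat\tau,T_w),$$
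where $\hat\tau$ is the empirical law of $\tau_1,\dots,\tau_{k_0}$. By Cauchy–Schwarz, this distance has mean at most $\sqrt{J/k_0}$.

Take $n$ so large that also $k_0m/n\le\eta/5$. The expected worst-group loss is then at least $\Phi_\ell(a,b)-4\eta/5$. Discarding the tables that violate the parameter bounds costs at most $\eta/5$, so one of the remaining tables proves the theorem. ∎

### B.3. Proof of Theorem 7

Let $b=L+\Delta$ and $\psi=\Psi(a,b)$. By (2), $\psi\ge a+b$ and $(\psi+a)(\psi+b)=2\psi^2$. Set $\alpha=a/(\psi+a)$ and $p=b/(\psi+b)$. Then
$$(1-\alpha)(1-p)=\tfrac12,\qquad 2\psi\,\alpha(1-p)=a,\qquad 2\psi\,p(1-\alpha)=b. \tag{10}$$

**The groups.** Let $\Omega$ be a disjoint union of $n$ identical circles with the uniform probability measure. The hidden set $S\subseteq\Omega$ contains one arc from each circle, occupying a fraction $p$ of it. The arcs are placed independently and uniformly.

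The domain consists of two copies of $\Omega$, called sides $0$ and $1$, and a point $x^\circ$ where all labels and predictions are $0$. The sparse group $g\in\{0,1\}$ spreads mass $2\psi\alpha$ uniformly on side $g$ and mass $2\psi(1-\alpha)$ uniformly on side $1-g$. Its remaining mass is on $x^\circ$. On side $s$, its label is $s$ inside $S$ and $g$ outside $S$. In particular, its label is $g$ throughout side $g$.

**The class.** Let $S'$ range over the possible hidden sets. The class contains the following functions, whose losses follow from (10).

- The teacher $t_g$ equals $g$ on both sides. Its loss is $b$ on group $g$ and $2\psi-b\ge\max(a,b)$ on group $1-g$.
- On side $s$, the function $f_{S'}$ equals $s$ inside $S'$ and $1-s$ outside. On group $g$, it incurs loss exactly $a$ from side $g$. If $S'=S$, it makes no other errors.
- The function $f_{S',g}$ agrees with $f_{S'}$ on side $1-g$. On side $g$ it equals $g$, except on a fixed set of $P_g$-mass $L$, which exists because $L<a\le2\psi\alpha$. Its loss on group $g$ is at least $L$, with equality when $S'=S$. Its loss on group $1-g$ is at least $a$.

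This class has finite VC dimension, since it is built from unions of $n$ arcs. Attach dense groups with $\kappa=a-L$. Both sparse groups have best-in-class loss $L$, and every hypothesis has loss at least $a$ on one of them. Considering $f_S$ now shows that $\mathsf{OPT_L}=a$ and $\mathsf{OPT_R}=a-L$. The teachers have regret $b-L=\Delta$.

**The learner's loss.** The labeled examples touch at most $2m$ of the $n$ circles. Draw a test example from a uniformly random sparse group. With probability at least $2\psi(1-2m/n)$, it lies on some side $s$ in an untouched circle. Given this point and the data, its group is $s$ with probability $\alpha$. Independently, it belongs to $S$ with probability $p$. Its label is therefore $1-s$ with probability $(1-\alpha)(1-p)=1/2$.

Any prediction has expected loss at least $1/2$ against this fair coin. The expected average loss on the two sparse groups is thus at least $\psi(1-2m/n)$. For large $n$, some $S$ makes it at least $\psi-\eta$. Subtracting $L$ gives the regret bound. ∎

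### B.4. Proof of Theorem 8

**Part (i).** The points are $x_1,\dots,x_N$ and $u$. The class consists of the indicators $t_i$ of the points $x_i$. The sparse groups are the pairs $(i,j)\in[N]\times[N^{m+2}]$. Group $(i,j)$ puts mass $1/3$ on $x_i$, mass $1/3$ uniformly on the other points $x_{i'}$, and mass $1/3$ on $u$. One uniformly chosen group $(I,J)$ is special. The probability of label $1$ is as follows.

| | at $x_i$ | at $x_{i'}$, $i'\ne i$ | at $u$ |
|---|---|---|---|
| Ordinary group | $1/2$ | $0$ | $1/N$ |
| Special group | $1$ | $0$ | $1/2$ |

Attach dense groups with $\kappa=1/N$. In both rows, $t_i$ is a Bayes predictor, so $\Delta=0$. On each sparse group, $t_I$ has loss at most $\frac16+\frac1{3(N-1)}+\frac1{3N}$. Hence $\mathsf{OPT_L}\le\frac16+\frac1N$.

Let $Q$ be the law of the data when all groups are ordinary, and let $Q_i$ be the actual law given $I=i$. For a single example, the likelihood ratio of special to ordinary is at most $N$. Thus, under $Q$, the ratio $dQ_i/dQ$ is an average of $N^{m+2}$ independent variables with mean $1$ and values in $[0,N^m]$. Its variance is at most $N^{-2}$, so $d_{\mathrm{TV}}(Q_i,Q)\le1/N$.

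Let $q_i$ be the probability that $\widehat h$ predicts $1$ at $x_i$. The loss on the special group is
$$\frac{1-q_I}{3}+\frac1{3(N-1)}\sum_{i\ne I}q_i+\frac16.$$
For any fixed $q$, the average of this expression over $I$ is $1/2$. Its expectation would therefore be $1/2$ if the data were drawn from $Q$. Under the actual law, it is at least $1/2-1/N$.

**Part (ii).** Let $L\in(0,1/6)$, and take $\Omega$ and $S$ as in Appendix B.3 with $p=2L$. The sparse group is uniform on $\Omega$. Its label is a fair coin on $S$ and $0$ elsewhere. The class consists of the indicators of all possible sets $S'$, and two functions $t,t'$ that vanish on $\Omega$. Both $t$ and $t'$ are Bayes predictors for this group, with loss $L$. The indicator of $S'$ has loss $L+|S'\setminus S|$, where $|\cdot|$ denotes measure.

One dense group has mass $L$ on a new point where only $t$ is correct, and mass $1-L$ on a new point where only $t'$ is wrong. The other dense group exchanges the roles of $t$ and $t'$. Then $\Delta=0$ and $\mathsf{OPT_L}=L$.

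Suppose that the output mixture gives weight $\beta$ to $\{t,t'\}$. Let $X\le3L$ be the loss of the normalized remainder on the sparse group, using a fixed indicator if $\beta=1$. The worst-group loss is at least
$$\max\big(\beta/2,\ (1-\beta)X\big)\ge(1-6L)X,$$
as one sees by comparing $\beta$ with $6L$. On untouched circles, $S$ is independent of the output. Hence $\mathbf EX\ge L+2L(1-2L)(1-m/n)$. Taking $L$ small and $n$ large completes the proof. ∎

### B.5. Proof of Theorem 9

#### B.5.1. Validity for the zero-one loss

The involution $p\mapsto p'$ defined by $(1-p)(1-p')=1/2$ exchanges $[0,p^*]$ and $[p^*,1/2]$. It also exchanges the two slopes of $c^{(p)}$, because
$$1-2p'^2=\frac{1-2p^2}{2(1-p)^2}.$$
By the symmetry of validity, we may assume $p\le p^*$. Write $c^{(p)}=(0,c_1,c_2)$ and put
$$s=c_1-1=2p^2c_1,\qquad \theta=c_2-c_1=(1-4p+2p^2)c_1\ge0.$$
Note that $1-\theta+2s=4pc_1$.

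**Lemma 13** *For each distribution $v$ on the classes, there is a distribution $q$ such that, for all $j$,*
$$q_j\ge c_1v_j-s+\sum_iv_i\,(q_j-q_i-\theta)_+. \tag{11}$$

**Proof** Let class $1$ maximize $v$. If $c_1v_1\le s$, the uniform distribution works. Otherwise put $\beta_j=(c_1v_j-s)_+$, and let $D$ be the set of distributions $q$ with $\beta_j\le q_j\le q_1$ for all $j$. This set is compact and convex. It contains $v$, since $c_1v_j-s=v_j-s(1-v_j)$. For $q\in D$, define
$$G_j(q)=\beta_j+\sum_iv_i\,(q_j-q_i-\theta)_+.$$

We claim that $\sum_jG_j(q)\le1$. Let $E_i=\sum_j(q_j-q_i-\theta)_+$, so that $\sum_jG_j(q)=\sum_i(\beta_i+v_iE_i)$. We have $E_1=0$ and $E_i\le1$.

If $E_i>0$, the classes that contribute to it have total $q$-mass at most $1-q_i$, and $q_i+\theta$ is subtracted at least once. Thus $E_i\le1-2q_i-\theta$. Since $q_i\ge c_1v_i-s$,
$$v_iE_i\le v_i(1-\theta+2s-2c_1v_i)=2c_1v_i(2p-v_i)\le2c_1p^2=s.$$
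In all cases, then, $v_iE_i\le\min(s,c_1v_i)=c_1v_i-\beta_i$. It follows that
$$\sum_jG_j(q)\le(c_1v_1-s)+\sum_{i\ne1}c_1v_i=1.$$

Add the remainder $1-\sum_jG_j(q)$ to the first coordinate of $G(q)$. Since $\beta_j\le G_j(q)\le G_1(q)$, this defines a continuous map from $D$ to itself. By Brouwer's theorem it has a fixed point $q$. This point satisfies $q_j\ge G_j(q)$ for all $j$, which implies (11). ∎

We now check (3) with $\varphi_c(v)=q$ and $z'=j$. For $z=i$, the bracket is
$$1-q_y-c_1\mathbf 1[y\ne i]-c_2\mathbf 1[y\ne j].$$
A label outside $\{i,j\}$ gives at most $1-c_1-c_2$, which is no more than the value at $y=j$. If $i=j$, the maximum is therefore $1-q_j$. If $i\ne j$, it is
$$\max(-s-q_j,\ -s-\theta-q_i)=-s-q_j+(q_j-q_i-\theta)_+.$$
Averaging over $i\sim v$ gives
$$c_1v_j-s-q_j+\sum_iv_i(q_j-q_i-\theta)_+,$$
which is nonpositive by (11). By Lemma 3, $c^{(p)}$ is valid.

#### B.5.2. The rest of part (i)

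For the absolute loss, use
$$|z-y|=\int_0^1\big|\mathbf 1[z>u]-\mathbf 1[y>u]\big|\,du.$$
If $z$ is a median of $Y$, then $\mathbf 1[z>u]$ is a most likely value of $\mathbf 1[Y>u]$ for every $u$. Thresholding a decoupled triple at $u$ gives a decoupled binary triple. Integrating the binary inequality over $u$ proves validity.

Next, let $\psi=\Psi(a,b)>0$; the case $a=b=0$ is trivial. Take $p=b/(\psi+b)\le1/2$. Since $a=\psi(\psi-b)/(\psi+b)$,
$$c^{(p)}(a,b)=\frac{a+2(1-p)^2b}{1-2p^2}=\frac{\psi(\psi^2-b^2)+2\psi^2b}{\psi^2+2\psi b-b^2}=\psi.$$

For equality when $\psi\le1/2$, take $\alpha$ and $p$ as in (10). Let $F$ and $T$ be independent Bernoulli variables with means $p$ and $\alpha$, and let $Y=\max(F,T)$. Then $Y$ is a fair coin. Give this triple weight $2\psi$, and give the constant triple $(0,0,0)$ the remaining weight. By (10), this family witnesses $\Phi_\ell(a,b)\ge\psi$.

#### B.5.3. Part (ii)

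For $c=(0,1,2)$, take $\varphi_c(v)=v$. Two applications of the triangle inequality give
$$\ell(v,y)-\ell(z,y)-2\ell(z',y)\le\ell(v,z')-\ell(z,z'),$$
and the right side has mean zero over $z\sim v$.

For $c=(0,2,1)$, let $\varphi_c(v)$ be the point mass at a minimizer $\hat z$ of $\mathbf E_{z\sim v}\ell(\hat z,z)$. Then
$$\ell(\hat z,y)-2\ell(z,y)-\ell(z',y)\le\ell(\hat z,z)-\ell(z',z),$$
and the right side has nonpositive mean. Both rules satisfy (3). With an approximate minimizer they need no compactness, so the resulting learning bounds hold for all bounded metric losses.

For tightness, take vertices $f_i$, $t_j$ and $y_{ij}$ for $i,j\in[n]$. Join $y_{ij}$ to $f_i$ by an edge of length $a$, and to $t_j$ by an edge of length $b$. The path metric has diameter at most $2(a+b)\le1$. Let $(F,T,Y)=(f_I,t_J,y_{IJ})$ with $I,J$ independent and uniform, so that the expected losses are $a$ and $b$.

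The distance from $f_i$ to $Y$ is $a+2b$ unless $I=i$. The distance from $t_j$ to $Y$ is $2a+b$ unless $J=j$. Every path leaving $y_{ij}$ passes through $f_i$ or $t_j$. Hence $H(Y)\ge(1-2/n)\big(a+b+\min(a,b)\big)$.

#### B.5.4. Part (iii)

Both inequalities are forms of a classical fact: explained variance and mutual information are superadditive over independent variables. Let $\hat z=\mathbf EF$.

For the squared loss,
$$(F-Y)^2+(T-Y)^2-(\hat z-Y)^2=(Y-F-T+\hat z)^2-2(F-\hat z)(T-\hat z).$$
The last product has mean zero by independence, which proves validity. For equality, take independent uniform signs $\sigma,\sigma'$, and let $F=\frac12+\sigma\sqrt b$, $T=\frac12+\sigma'\sqrt a$ and $Y=F+T-\frac12$.

For the logarithmic loss, $F$ and $T$ are random probability vectors. Jensen's inequality and independence give
$$\mathbf E\log\frac{F(Y)\,T(Y)}{\hat z(Y)}\le\log\mathbf E\sum_y\frac{F(y)\,T(y)}{\hat z(y)}=\log\sum_y\mathbf E\,T(y)=0.$$
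Rearranging proves validity. ∎

## Appendix C. Finite Sample Guarantees: Proofs from Section 5

By Appendix B.1, it suffices to build responses from unlabeled data that satisfy (8) for all $c\in\mathcal C$, with probability at least $1-\delta/4$. We keep $\xi=\epsilon/7$ and condition on the teachers.

### C.1. Proof of Theorem 11

Fix $c$. Run one instance of exponential weights over $\mathcal F_0$ for $N=nm$ steps, with $n$ steps in each round of Algorithm 1. Let $\mu_i$ be its distribution at step $i$. Let $v_i(x)$ be the law of $f(x)$ for $f\sim\mu_i$, and put $\tilde h_i(x)=\varphi_c(v_i(x))$.

At a step $i$ of round $j$, draw $g\sim\lambda^j$ and read a fresh unlabeled example $x$ from group $g$. Give each $f\in\mathcal F_0$ the gain
$$u_i(f)=\max_y\big[\ell(\tilde h_i(x),y)-c_1\ell(f(x),y)-c_2\ell(t_g(x),y)\big]\in[1-B,1].$$
The response $h_j$ is the uniform mixture of the $n$ predictors $\tilde h_i$ of round $j$.

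By (3) with $z'=t_g(x)$, we have $\mathbf E_{f\sim\mu_i}u_i(f)\le c_0$ at every step. The regret bound therefore gives
$$\frac1N\sum_iu_i(f)\le c_0+B\sqrt{\ln|\mathcal F_0|/(2N)}\qquad\text{for all }f\in\mathcal F_0.$$
The maximum over $y$ is at least the value at the unobserved true label. Hence the conditional mean of $u_i(f)$ given the past is at least
$$\sum_g\lambda_g^j\big[\mathsf{Loss}(\tilde h_i,P_g)-c_1\mathsf{Loss}(f,P_g)-c_2r_g\big].$$
Apply Azuma's inequality and a union bound over $\mathcal F_0\times\mathcal C$. With probability at least $1-\delta/4$, for all $f\in\mathcal F_0$ and $c\in\mathcal C$, the left side of (8) is at most
$$O\Big(B\sqrt{\log(|\mathcal F_0||\mathcal C|/\delta)/N}\Big).$$
This is at most $\xi$ for an $N$ of the stated order. Passing from $\mathcal F_0$ to $\mathcal F$ adds at most $c_1\xi/B\le\xi$, which proves (8). The union bound allows all runs to share the same $N$ unlabeled examples per group. ∎

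### C.2. Proof of Theorem 12

We follow the scheme of Blanc (2026), with a link function fitted to $c^{(p)}$. Fix $p\in[0,1/2)$, write $c^{(p)}=(0,c_1,c_2)$, and put
$$s_1=c_1-1=2p^2c_1,\qquad s_2=c_2-1=(1-2p)^2c_1\in(0,1].$$

**The link.** For $e\in[0,1/2]$, let
$$w(e)=\min\Big(1,\frac{s_2}{1-2e}\Big),\qquad\sigma(e)=e\,w(e),$$
with $w(1/2)=1$. For $e\in[1/2,1]$, let $\sigma(e)=1-\sigma(1-e)$ and $w(e)=\sigma(e)/e$. Piecewise differentiation shows that $w$ is $\Lambda$-Lipschitz with $\Lambda=8/s_2$. We claim that
$$0\le w(e)\le c_1,\qquad w(e)(1-2e)\le s_2\qquad\text{for all }e\in[0,1]. \tag{12}$$

Only the bound $w\le c_1$ on $(1/2,1]$ needs an argument. It is equivalent to $\sigma(e)\ge c_1e-s_1$ for $e<1/2$. Both branches of $\sigma$ satisfy this, since $e\ge c_1e-s_1$ and
$$s_2e-(c_1e-s_1)(1-2e)=2c_1(e-p)^2\ge0.$$

**A pointwise inequality.** For a finitely supported distribution $\mu$ on $\mathcal F$, let $h_\mu$ predict $1$ at $x$ with probability $\sigma\big(\Pr_{f\sim\mu}[f(x)=1]\big)$. For a pair $(g,x)$, put
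$$D_f=\mathbf 1[f(x)\ne t_g(x)],\qquad e=e_\mu=\mathbf E_{f\sim\mu}D_f.$$
By the symmetry of $\sigma$, the predictor $h_\mu$ disagrees with $t_g(x)$ with probability $\sigma(e)$. We claim that, for every $f$ and $y$,
$$\ell(h_\mu(x),y)\le c_1\ell(f(x),y)+c_2\ell(t_g(x),y)+w(e)(e-D_f). \tag{13}$$
Since $\sigma=ew$, the four cases read as follows.

| | $D_f=0$ | $D_f=1$ |
|---|---|---|
| $y=t_g(x)$ | $\sigma\le\sigma$ | $\sigma\le c_1+\sigma-w$ |
| $y\ne t_g(x)$ | $1-\sigma\le c_1+c_2+\sigma$ | $1-\sigma\le c_2+\sigma-w$ |

The left column is immediate, and the right column is (12).

**Computing the response.** Take $n$ unlabeled examples per group. Given $\lambda$, let $\widehat{\mathbf E}$ be the average that gives weight $\lambda_g/n$ to each example of group $g$. Start from any point mass $\mu$ and repeat:

1. Find $f\in\mathcal F$ minimizing $\widehat{\mathbf E}[w(e_\mu)D_f]$. This is one weighted ERM call on pseudo-labels.
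2. If $\widehat{\mathbf E}[w(e_\mu)(e_\mu-D_f)]\le\xi$, return $h_\mu$.
3. Otherwise, replace $\mu$ by $(1-\xi/\Lambda)\mu+(\xi/\Lambda)\delta_f$.

The potential $\widehat{\mathbf E}\int_0^{e_\mu}w(u)\,du$ lies in $[0,2]$. Since $w$ is $\Lambda$-Lipschitz, each update lowers it by at least
$$\frac{\xi}{\Lambda}\cdot\xi-\frac\Lambda2\Big(\frac\xi\Lambda\Big)^2=\frac{\xi^2}{2\Lambda}.$$
The loop therefore stops after $O(\Lambda/\xi^2)$ calls. At that point, the inequality in Step 2 holds for every $f\in\mathcal F$.

**Generalization.** We use three standard facts about Rademacher complexity (Wainwright, 2019, Chapters 4 and 5). A binary class of VC dimension $d$ has complexity $O(\sqrt{d/n})$. Taking the convex hull does not change the complexity. Composition with a Lipschitz map multiplies it by at most a constant times the Lipschitz constant.

Fix $g$. The functions $D_f$ form a class of VC dimension $d$, and the functions $e_\mu$ lie in its convex hull. Products of bounded functions reduce to Lipschitz maps through $4uv=(u+v)^2-(u-v)^2$. Hence the class of functions $w(e_\mu)(e_\mu-D_f)$, indexed by $\mu$ and $f$, has complexity $O(\Lambda\sqrt{d/n})$.

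Take $n=O\big((\Lambda^2d+\log(k|\mathcal C|/\delta))/\xi^2\big)$. By symmetrization and McDiarmid's inequality, with probability at least $1-\delta/4$, the empirical and true means of all these functions differ by at most $\xi$, in every group and for every $c\in\mathcal C$. This event does not depend on $\lambda$. On it, every response satisfies
$$\sum_g\lambda_g\,\mathbf E_{P_g}\big[w(e_\mu)(e_\mu-D_f)\big]\le2\xi\qquad\text{for all }f\in\mathcal F.$$
Taking expectations in (13) proves (8).

For $p\in\{0,p^*\}$ we have $\Lambda=O(1)$, and Algorithm 1 requests $2m$ responses. This gives the listed bounds. On the grid of Corollary 10, $s_2\ge4\epsilon^2$, so $\Lambda=O(\epsilon^{-2})$ and $|\mathcal C|=O(1/\epsilon)$. This gives the last claim. ∎
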